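# A Corrected Tableaux Calculus for Ambiguous Quantification, with a Short Soundness and Completeness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monz and de Rijke state that their tableaux calculus with partial disambiguation proves an ambiguous formula exactly when all its readings are classically provable. For the published rules this is false, and I give a small counterexample. I then amend the calculus in three places and prove the same equivalence for the amended rules. The proof covers every formula of their language, under the convention that bound variables, labels and holes are named apart. Soundness follows a countermodel through the tableau. Completeness is a finite induction that copies classical proofs.

## 1 Introduction

Each sentence in (1) leaves the relative scope of two operators open.

(1) a. A man loves a woman.
  b. Every child of Mary doesn't sleep.

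Monz and de Rijke [MdR98] designed a calculus $\mathcal{TC}_{up}$ for reasoning with such sentences without first listing their readings. Their main result, Theorem 14, says that it proves a formula if and only if the classical calculus $\mathcal{TC}$ proves every reading. The only argument for this that I know is their sketch. It compares open branches of fully developed tableaux with those of an intermediate calculus $\mathcal{TC}_u$, and refers for details to a further text, which I have not seen.

The theorem cannot be proved as it stands: from (1.a), $\mathcal{TC}_{up}$ cannot infer that there is a man. What I prove is therefore the same statement for a corrected calculus, with three changes.

1. Case distinctions on scope no longer require a negative context.
2. Scope decisions are recorded for a whole branch, rather than for a single node.
3. The rules that assign wide scope receive different side conditions.

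The proof needs no intermediate calculus and no fully developed tableaux. For completeness, one copies a classical proof of any reading until an unresolved scope blocks the way, splits there, and starts again. Each split adds a constraint, so the process ends.

Several ingredients come from earlier work. Holes and pluggings are due to Bos [Bos95]. The design of the calculus is that of [MdR98], which draws on König and Reyle [KR96]. Without its condition on negative contexts, the splitting rule is essentially the choice rule for dominance constraints [ADK+03], and Lemma 8 is related to the comparison of solved forms with pluggings in [KNT03]. The second change implements Reyle's observation that instances of one ambiguity must be resolved together [Rey95]. Moving quantifiers according to polarity to obtain weaker readings is studied in [KT10]. For sequent calculi for ambiguous languages, see [EJ96].

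Section 2 fixes notation, and Section 3 explains why changes are needed. Section 4 gives the calculus and the proof, Section 5 a sample derivation, and Section 6 concludes.

## 2 Representing Readings

An *underspecified representation* (UR) consists of finitely many labeled *fragments* $l:\psi$ and a set of constraints $k\le k'$ between labels and holes. A fragment is a first-order formula in which *holes* may stand for subformulas. There is a top fragment $l_0:h_0$. I often identify a fragment with its label. A *u-formula* is built from atoms and URs by connectives and quantifiers.

Throughout, u-formulas are *named apart*: each hole has a single position, different occurrences of URs share no labels or holes, and no two quantifiers bind the same variable. Variables left free in a reading count as constants. In examples I leave the renaming implicit.

**Definition 1 (Pluggings).** A *plugging* $\iota$ of a u-formula $\varphi$ maps the holes of each UR bijectively to its non-top labels, so that the following edges form a tree rooted at the top label: from each label to its holes, and from each hole $g$ to $\iota(g)$. It *obeys* $k\le k'$ if $k$ is at or below $k'$ in that tree.

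Write $\psi^\iota$ for the result of replacing each UR in $\psi$ by its top hole and filling holes recursively according to $\iota$. The set $\delta(\varphi)$ of *readings* consists of the $\varphi^\iota$ for which $\iota$ obeys all constraints of $\varphi$.

**Definition 2 (Stores).** A *store* for $\varphi$ is a reflexive and transitive set $C$ of constraints that contains

- the constraints of $\varphi$,
- $g\le l$ for each hole $g$ of a fragment $l$, and
- $l\le h_0$ for each non-top label $l$ of a UR with top hole $h_0$.

Write $k\le_C k'$ if $C$ contains $k\le k'$. Let $P(C)$ be the set of pluggings that obey $C$, and $L_C(h)$ the set of labels $l\le_C h$. Two labels or holes *meet* if they have a common lower bound in $C$; in the terms of [MdR98], their join is defined. A label $l\in L_C(h)$ is the *sole daughter* of $h$ if every other member of $L_C(h)$ is $\le_C$ some hole of $l$.

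The least store $C_\varphi$ satisfies $\delta(\varphi)=\{\varphi^\iota\mid\iota\in P(C_\varphi)\}$.

An occurrence of a subformula is *positive* if it lies within an even number of negations and antecedents, and *negative* otherwise. Weakening a positive occurrence weakens the whole formula, and weakening a negative one strengthens it.

## 3 Limits of the Published Rules

In $\mathcal{TC}_{up}$, a node $T:U$ with a UR $U$ leads to a node $T_u:h_0$ for its top hole. Three rules can act on such a node. They are drawn as diagrams in [MdR98], and I use the conditions of application stated in the text of its Section 4.2.

- $(T_u:\uparrow)$ requires the hole to have just one daughter.
- $(T_u:\pi)$ splits on the relative scope of two fragments, one of which has a negative hole.
- $(T_u:\forall)$ gives wide scope to a fragment $\forall x(\chi_1\to h)$ or $\forall x(\chi_1\wedge h\to\chi_2)$. The fragment must be *definite*: its scope is already fixed relative to the fragments that have a negative hole meeting $h$.

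Let $D(\psi_1,\psi_2,A)$ be the UR with fragments $l_0:h_0$, $l_1:\psi_1$, $l_2:\psi_2$, $l_3:A$ and constraints $l_1,l_2\le h_0$ and $l_3\le h_1,h_2$, where $h_i$ is the hole of $\psi_i$.

**Proposition 3.** *There is a u-formula that is unprovable in $\mathcal{TC}_{up}$ although all its readings are valid.*

*Proof.* Represent (1.a) by
$$U=D\big(\exists x(man(x)\wedge h_1),\ \exists y(woman(y)\wedge h_2),\ love(x,y)\big).$$
Both readings of $U\to\exists z\,man(z)$ are valid. In a tableau for this formula, $T:U$ yields only $T_u:h_0$. This hole has two daughters, no fragment has a negative hole, and no fragment is universal. So none of the three rules applies. No atom ever receives the sign $T$, and the tableau cannot close. ∎

A second obstacle is independent of the first.

*Example 4.* Generalize (1.b) to $V(z)=D\big(\forall x(child(x,z)\to h_1),\ \neg h_2,\ sleep(x)\big)$, with readings
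$$d_1(z)=\forall x(child(x,z)\to\neg sleep(x)),\qquad d_2(z)=\neg\forall x(child(x,z)\to sleep(x)).$$
Both readings of
$$\forall z\,V(z)\to(\forall z\,d_1(z)\vee\forall z\,d_2(z))\tag{2}$$
are valid. But if scope decisions belong to single nodes, every instance $T:V(t)$ splits afresh, just as $T:d_1(t)\vee d_2(t)$ would. A proof of (2) would then give a classical proof of (2) with $d_1\vee d_2$ in place of $V$.

That formula has a countermodel. Take a parent with two childless children, exactly one of whom sleeps. The parent satisfies only $d_2$, and the children satisfy only $d_1$. This example also refutes Theorem 10 of [MdR98], the corresponding claim for $\mathcal{TC}_u$.

*Example 5.* Wide scope is not safe for fragments of the form $\forall x(\chi_1\wedge h\to\chi_2)$. Let
$$W=D\big(\forall x(man(x)\wedge h_1\to happy(x)),\ \exists y(car(y)\wedge h_2),\ own(x,y)\big),$$
and let $d$ be the reading in which the universal has wide scope. Keeping only this reading proves $W\to d$. Yet the other reading does not imply $d$, as is shown by a single unhappy man who owns one of two cars. The published conditions permit this step if definiteness is tested only against the other fragments.

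## 4 A Corrected Tableaux Calculus

The base is the signed free-variable calculus $\mathcal{TC}$, with the usual rules for connectives. The rules for $T:\forall$ and $F:\exists$ introduce a new *tableau variable*. Those for $T:\exists$ and $F:\forall$ introduce a new function symbol, applied to the tableau variables of the premise. A tableau is *closed* if one substitution gives every branch a pair $T:A$, $F:A$ with $A$ a first-order atom.

Call a set of classical branches *satisfiable* if, in some structure, every assignment makes all signed formulas on some branch true. I use two standard facts; see [Fit96], and [HS94] for this form of the Skolem rule.

- **(C1)** A sentence that is unprovable in $\mathcal{TC}$ has a countermodel.
- **(C2)** The rules of $\mathcal{TC}$ preserve satisfiability, and a closed set of branches is not satisfiable.

### 4.1 Reasoning with Stores

Let $S$ range over $T$ and $F$. Nodes have the form $S:\psi\theta$ or $S_u:h\theta$. Here $\psi$ is a subformula occurrence in $\varphi$ or in a fragment, $h$ is a hole, and $\theta$ records the substitutions made by the quantifier rules. The *$\iota$-readings* of these nodes are $S:\psi^\iota\theta$ and $S:h^\iota\theta$.

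**Definition 6 (The Calculus $\mathcal{TC}^*_{up}$).** A tableau for $\varphi$ starts with $F:\varphi$ and the store $C_\varphi$. Each branch has its own store $C$, which is closed under transitivity after every addition. Branches with $P(C)=\emptyset$ are discarded; this is a finite test involving no deduction. There are four groups of rules.

1. *Classical rules.* These are the rules of $\mathcal{TC}$. Skolem terms take as arguments the tableau variables of the premise's reading, which do not depend on the plugging by (R3) below.

2. *Interface rules.* From $S:U\theta$ infer $S_u:h_0\theta$, where $h_0$ is the top hole of the UR $U$. From $S:h\theta$ infer $S_u:h\theta$. Finally:

   $(\uparrow)$ From $S_u:h\theta$ infer $S:\psi\theta$, if $l:\psi$ is the sole daughter of $h$.

3. *Splitting rules*, applied at a node $S_u:h\theta$.

   $(\pi)$ Let distinct $l,l'\in L_C(h)$ have holes $g,g'$, respectively, that meet. If $C$ contains neither $l'\le g$ nor $l\le g'$, create two branches, each adding one of these constraints.

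   $(\varepsilon)$ Let $g$ be a hole of a member of $L_C(h)$, with $L_C(g)=\emptyset$. For each $l\in L_C(h)$, create a branch adding $l\le g$.

4. *Wide scope rules.* Suppose that $h$ has no sole daughter. At $T_u:h\theta$ choose a fragment $l:\forall x(\chi\to g)$ in $L_C(h)$; at $F_u:h\theta$ choose a fragment $l:\exists x(\chi\wedge g)$ in $L_C(h)$. Here $g$ is a hole, and $\chi$ may contain holes. The *rivals* of $l$ are the other members of $L_C(h)$ that are not $\le_C$ any hole of $l$. Add $r\le g$ for all rivals $r$, provided that for each of them:

   - **(W1)** $r$ meets $g$, $r$ meets no hole of $\chi$, and $g\not\le_C r$;
   - **(W2)** all holes of $r$ are positive in $r$;
   - **(W3)** $r$ does not contain $x$, and binds no variable that occurs in $\chi$ or in a fragment $\le_C$ a hole of $\chi$.

The formula $\varphi$ is *provable* if it has a closed tableau.

Rule $(\varepsilon)$ serves only for degenerate URs. It never applies if every hole has some label constrained to lie below it.

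**Lemma 7.** *Let a branch have store $C$, let $\iota\in P(C)$, and let $h$ be a top hole or a hole of a fragment introduced on the branch by $(\uparrow)$. Then $L_C(h)$ is exactly the set of labels below $h$ in $\iota$. If $h$ has a sole daughter, it is $\iota(h)$.*

*Proof.* The first claim holds for top holes. It persists when $C$ grows, since $L_C(h)$ cannot shrink and contains only labels below $h$.

Suppose it holds for $h$, and let $l$ be the sole daughter of $h$. All other labels below $h$ are below $l$, so $\iota(h)=l$. A label below a hole $g$ of $l$ belongs to $L_C(h)\setminus\{l\}$. So $C$ places it under some hole of $l$, and this must be $g$. Hence the first claim passes to the holes introduced by $(\uparrow)$. ∎

In particular, $L_C(h)$ stays constant from then on, so a sole daughter remains one. We also obtain the following for every $\iota\in P(C)$.

- **(R1)** The premise and conclusion of an interface rule have the same $\iota$-reading.
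- **(R2)** Each node is read as an instance of a subformula occurrence in $\varphi^\iota$. Its sign is $F$ if that occurrence is positive, and $T$ if it is negative. This follows from (R1) by induction along the branch.
- **(R3)** The tableau variables in the reading of a node do not depend on $\iota$. Indeed, the reading always consists of the same fragments, and by the naming convention none of them rebinds a variable replaced by $\theta$.

### 4.2 Reasoning about Scope

Splitting loses no plugging, and it is available whenever $(\uparrow)$ is not.

**Lemma 8.** *Let $S_u:h\theta$ be on a branch with store $C$.*

1. *In a split at this node, every new store properly extends $C$, and each $\iota\in P(C)$ obeys one of the new stores.*
2. *If $h$ has no sole daughter, then a splitting rule applies.*

*Proof.* (1) The added constraints are new by the side conditions. In $(\pi)$, the holes $g$ and $g'$ have a common lower bound in the tree of $\iota$. So one lies below the other, and then so does its label. In $(\varepsilon)$, take $l=\iota(g)$, which is in $L_C(h)$ by Lemma 7.

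(2) Fix $\iota\in P(C)$, and call a hole $g$ *loose* if $\iota(g)\not\le_C g$. By Lemma 7, $h$ is not loose. Some hole below $h$ is loose, since otherwise transitivity would make $\iota(h)$ the sole daughter of $h$. Take a lowest such hole $g$, let $l$ be its fragment, and put $l'=\iota(g)$. Both $l$ and $l'$ are in $L_C(h)$.

If $L_C(g)=\emptyset$, then $(\varepsilon)$ applies. Otherwise take $m\in L_C(g)$. Since $g$ is loose, $m\ne l'$, so $m$ lies below a hole $g'$ of $l'$. No hole at or below $g'$ is loose, so $m\le_C g'$. Thus $g$ and $g'$ meet. The store lacks $l'\le g$ because $g$ is loose, and it lacks $l\le g'$ because $\iota$ violates this constraint. So $(\pi)$ applies. ∎

The wide scope rules may lose pluggings, but each lost plugging has a substitute.

**Lemma 9.** *Suppose a wide scope rule at $S_u:h\theta$ changes $C$ to $C'$, and let $\iota\in P(C)$. There is an $\iota'\in P(C')$, differing from $\iota$ only at and below $h$, such that $h^\iota\to h^{\iota'}$ is valid if $S=T$, and $h^{\iota'}\to h^\iota$ is valid if $S=F$.*

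*Proof.* Each rival meets $g$, so in $\iota$ it lies above $l$ or below $g$. If $\iota(h)=l$, take $\iota'=\iota$. Otherwise let $e$ be the hole with $\iota(e)=l$, and lift $l$ by changing three values:
$$\iota'(h)=l,\qquad \iota'(g)=\iota(h),\qquad \iota'(e)=\iota(g).$$
This is again a plugging, and all rivals now lie below $g$.

Consider a relation $k\le k'$ destroyed by the move. Then $k'$ is on the old path from $\iota(h)$ to $e$, so $k'\le_C r$ for a rival $r$. Also, $k$ is $l$ or $g$, or it lies at or below a hole $g'$ of $\chi$. In the last case $k\le_C g'$, because no rival lies below $g'$. If $k\le k'$ were in $C$, then either $g\le_C r$ or $r$ would meet $g'$, contrary to (W1). Hence $\iota'\in P(C')$.

Put $\alpha=\chi^\iota$ and $\beta=g^\iota$. For $S=T$ we have
$$h^\iota=K[\forall x(\alpha\to\beta)],\qquad h^{\iota'}=\forall x(\alpha\to K[\beta]),$$
where the context $K$ is built from rivals. By (W2) and (W3), $K$ is positive, does not contain $x$, and binds no variable of $\alpha$. Assume $h^\iota$, and give $x$ any value that makes $\alpha$ true. Whatever values the variables bound by $K$ take, $\alpha$ remains true, so $\forall x(\alpha\to\beta)$ implies $\beta$. Since $K$ is positive, $K[\beta]$ follows.

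For $S=F$ we have $h^\iota=K[\exists x(\alpha\wedge\beta)]$ and $h^{\iota'}=\exists x(\alpha\wedge K[\beta])$. Assume $h^{\iota'}$ and fix a witness for $x$. Whatever values the variables bound by $K$ take, $\beta$ implies $\exists x(\alpha\wedge\beta)$. So $K[\beta]$ gives $h^\iota$. ∎

**Theorem 10 (Soundness and Completeness).** *Let $\varphi$ be any u-formula, named apart. Then $\vdash_{\mathcal{TC}^*_{up}}\varphi$ if and only if $\vdash_{\mathcal{TC}}d$ for all $d\in\delta(\varphi)$.*

*Proof. Soundness.* Suppose some reading is unprovable. I show that in every tableau for $\varphi$ one can select some branches, and for each a plugging that obeys its store, so that the readings of the selected branches form a satisfiable set. By (C2), the tableau is then not closed.

For the initial tableau this is (C1). Steps on unselected branches change nothing, so consider a step on a branch selected with $\iota$. For a classical step, select the resulting branches with $\iota$ and use (C2). For an interface step, keep $\iota$ and use (R1). For a split, select a new branch whose store $\iota$ obeys, by Lemma 8(1).

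For a wide scope step at $T_u:h\theta$, replace $\iota$ by the $\iota'$ of Lemma 9. Since $h$ has no sole daughter, $(\uparrow)$ has never been applied to $h$ on this branch, so no node comes from a fragment below $h$. The readings of nodes therefore change only by weakening an instance of $h^\iota$. By (R2), that instance is positive in every $T$-node containing it and negative in every $F$-node containing it. So each assignment that made the branch true still does. The case $F_u:h\theta$ is dual.

*Completeness.* Suppose all readings are provable. I show that any branch of a tableau for $\varphi$ can be extended to a closed subtree whose closing pairs contain only new tableau variables. The proof is by induction on the number of pairs of labels and holes that are missing from its store $C$.

Choose $\iota\in P(C)$ and a closed classical tableau for $F:\varphi^\iota$, with tableau variables and Skolem symbols used nowhere else. Copy its steps at the end of the branch, letting the root $F:\varphi$ stand for its root. Each classical node is represented by a node of which it is the $\iota$-reading. By (R3), the Skolem terms agree.

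A representative needed as a premise or in a closing pair may still be a UR or a hole. In that case apply interface rules. They preserve its reading and descend the finite tree of $\iota$, so one of two things happens.

- The required connective, quantifier or atom appears, and copying continues.
- We reach $S_u:h\theta$ where $h$ has no sole daughter. Then stop copying along this branch, and split by Lemma 8(2). All resulting stores are larger, so the induction hypothesis closes all resulting branches.

Branches copied to the end are closed by the classical substitution. This substitution and those from the induction hypothesis concern disjoint sets of variables, so their union closes the whole subtree.

Apply the claim to the initial branch. If that branch is discarded because $\delta(\varphi)=\emptyset$, there is nothing to close. ∎

## 5 An Example

Consider (2) again. Classical and interface steps give
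$$T:\forall z\,V(z),\qquad F:d_1(a),\qquad F:d_2(b),\qquad T_u:h_0[z/Z],$$
with Skolem constants $a,b$ and a tableau variable $Z$. The holes $h_1$ and $h_2$ meet in $l_3$, so $(\pi)$ applies.

The left branch records $l_2\le h_1$. There the last node unfolds as $T:d_1(Z)$, and the branch can be closed with $Z:=a$.

The right branch records $l_1\le h_2$. Since $Z$ is already committed, instantiate the premise again to obtain $T_u:h_0[z/Z']$. In the published calculus this instance would be ambiguous once more. Here the store has retained the decision, so the node unfolds as $T:d_2(Z')$, and the branch can be closed with $Z':=b$.

## 6 Conclusion

Theorem 14 of [MdR98] fails for the published rules, but its statement holds for the corrected calculus. The completeness argument also shows that if all readings of a formula are provable, every partial tableau for it extends to a closed one. Deduction and disambiguation may thus be interleaved in any order without losing provability.

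The wide scope rules are not needed for completeness. Any other rule that adds constraints at a hole without a sole daughter can be admitted in the same way, provided it satisfies the conclusion of Lemma 9. I have not addressed how much such rules shorten proofs.
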